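# A short proof of the oracle inequality for density estimation under bias and censoring

Claude

*Autonomous unpublished manuscript*

**Summary.** Brunel, Comte and Guilloux gave an oracle inequality for a penalized projection estimator of a density observed under a known selection bias and right censoring. We prove it from second moments of the Kaplan-Meier weights and one fourth moment of a U-statistic, without empirical process theory. The proof treats the data-driven penalty directly. It covers every penalty constant $\kappa>1$ and models of dimension up to $n$.

**AMS Classification:** 62G07; 62N01.

**Keywords.** Model selection. Oracle inequality. Selection bias. Right censoring. Kaplan-Meier weights.

## 1. Introduction

Let $f$ be a probability density on $\mathbb R_+$, to be estimated on $A=[0,1]$. The available lifetimes are right censored, and they are drawn from the biased density
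$$f_w=\frac{wf}{\mu},\qquad \mu=\int wf\in(0,\infty),\tag{1}$$
where $w\ge0$ is known.

Without censoring, adaptive estimation in this model was studied by Efromovich (2004). Without bias, Brunel and Comte (2005) treated censored data by the penalization method of Barron *et al.* (1999). The two difficulties are combined in Brunel, Comte and Guilloux (2009), hereafter BCG. Their main result, Theorem 4.1, says that a penalized projection estimator realizes the best trade-off between squared bias and variance, up to a constant factor and a remainder of order $1/n$. Our numbering and comments refer to the preprint version of BCG.

The only earlier proof known to us is the original one. It combines three substantial results: the concentration inequality of Talagrand (1996), the exponential bound of Bitouzé *et al.* (1999) for the Kaplan-Meier estimator, and a deviation inequality of Baraud (2002) for empirical norms, which requires a separate discussion of each basis. A further argument is then needed to pass from a deterministic penalty to the random one.

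We use none of these results, and rely on three observations instead.

- The selected model does not depend on the estimator of $\mu$. The normalization can be left to the last step, and no cross terms appear.
- Given the lifetimes, a Kaplan-Meier weighted sum is the uncensored sum, plus a martingale, minus a small explicit term. Second moments therefore suffice.
- With the true censoring weights, the squared stochastic error is a diagonal sum plus a degenerate U-statistic. The random penalty itself controls the diagonal, and a fourth moment controls the rest.

Apart from elementary inequalities, the only facts we quote are the formulas for the mean and variance of a counting process integral.

Several ingredients are classical. Identity (10) below expresses the redistribution to the right of Efron (1967), and (11) is due to Robins and Rotnitzky (1992). The martingale $L$ is a variant of the one in Gill (1980). Censoring martingales were used for the asymptotics of weighted means by Bang and Tsiatis (2000). See also Goldberg (2019), whose finite-sample bounds rest on Bitouzé *et al.* (1999), and Mao (2026) for a related exact identity. The U-statistic decomposition is used for direct observations by Lerasle (2012) and Lerasle *et al.* (2016), together with exponential inequalities. Model selection from moment bounds appears in Baraud (2000), and the comparison of penalized contrasts is the usual one.

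Section 2 gives the assumptions. Section 3 defines the estimator and states two lemmas and the theorem. All proofs are in Section 4.

## 2. Framework

### 2.1. Projection spaces

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\mathbb L^2(A)$, and identify $f$ with its restriction to $A$ inside them. The models $(S_m)_{m\in\mathcal M_n}$ are linear subspaces of dimensions $1\le D_m\le n$. They satisfy the two assumptions of BCG.

$(\mathcal H_1)$ For all $m$ and all $t\in S_m$, $\|t\|_\infty\le\Phi_0\sqrt{D_m}\,\|t\|$.

$(\mathcal H_2)$ The models are nested. The largest one is denoted by $\mathcal S_n$.

This covers their trigonometric, dyadic piecewise polynomial and wavelet collections [T], [DP] and [W].

Let $\Pi_m$ be the orthogonal projection on $S_m$, and let $f_m=\Pi_mf$. Elements of $\mathcal S_n$ are extended by zero outside $A$. Define $K_x\in\mathcal S_n$ by $\langle K_x,t\rangle=t(x)$ for all $t\in\mathcal S_n$. By $(\mathcal H_1)$,
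$$\|\Pi_mK_x\|^2\le\Phi_0^2D_m,\qquad \|K_x\|^2\le\Phi_0^2\,n\,\mathbf 1_{\{x\in A\}}.\tag{2}$$

### 2.2. Observations and assumptions

The lifetimes $X_1,\dots,X_n$ are i.i.d. with density $f_w$ and survival function $\bar F_w$. The censoring times $C_1,\dots,C_n\ge0$ are i.i.d. and independent of the lifetimes. They have a density, and their survival function is $\bar G$. The data are $Y_i=X_i\wedge C_i$ and $\delta_i=\mathbf 1_{\{X_i\le C_i\}}$. As in BCG, we assume that
$$0<w_1\le w\le w_2,\qquad \bar G\ge c_G>0,\qquad f\le f_1\qquad\text{on }A.\tag{3}$$

We also make explicit that every lifetime has a chance of being observed:
$$w\bar G>0\quad\text{almost everywhere on }\{f>0\}.\tag{4}$$
This is equivalent to $\mathbb E[\delta_1/(w\bar G)(Y_1)]=1/\mu$, which BCG use in the proof of their Lemma 4.2. The theorem is false without it (Remark 3.2). Here and below, a term carrying the factor $\delta_i$ is zero when $\delta_i=0$.

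If $f=0$ almost everywhere on $A$, the estimator below vanishes and there is nothing to prove. We exclude this case, so that
$$q:=\mathbb P\big(\delta_1=1,\ w(Y_1)\le w_2\big)\ge c_G\,\mathbb P(X_1\in A)>0 .$$

## 3. Estimation from biased and censored data

### 3.1. The contrast and two preliminary results

Let $\mathcal R_u=\{i:Y_i\ge u\}$ be the risk set at time $u$, and let $R_u$ be its cardinality. BCG estimate $\bar G(u)$ by the modified Kaplan-Meier estimator of Lo *et al.* (1989). This is $1/W_u$, where
$$W_u=\prod_{j:\ Y_j\le u,\ \delta_j=0}\Big(1+\frac1{R_{Y_j}}\Big)\in[1,n+1].$$
Introduce the true and estimated weights
$$a_i=\frac{\mu\,\delta_i}{w(Y_i)\bar G(Y_i)},\qquad \hat a_i=\frac{\mu\,\delta_iW_{Y_i}}{w(Y_i)},$$
and set
$$s=\frac1n\sum_i\hat a_i,\qquad \hat v=\frac1n\sum_i\hat a_i^2,\qquad v=\mathbb Ea_1^2,\qquad \hat g=\frac1n\sum_i\hat a_iK_{X_i}.$$
By (1) and (4), $\mathbb E[a_1\phi(X_1)]=\int\phi f$ for bounded $\phi$. In particular $\mathbb Ea_1=1$ and $v\ge1$.

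In this notation, BCG estimate $\mu$ by $\tilde\mu=\mu/s$. Their contrast and their penalties (24) and (25) are
$$\breve\gamma_n(t)=\|t\|^2-\frac2s\langle t,\hat g\rangle,\qquad \mathrm{pen}(m)=\kappa\Phi_0^2\,v\,\frac{D_m}n,\qquad \widehat{\mathrm{pen}}(m)=\kappa\Phi_0^2\,\frac{\hat v}{s^2}\,\frac{D_m}n .$$
The unknown $\mu$ cancels in $\breve\gamma_n$ and in $\widehat{\mathrm{pen}}$. The estimator is $\breve f_{\breve m}$, where
$$\breve f_m=\arg\min_{t\in S_m}\breve\gamma_n(t)=\frac{\Pi_m\hat g}{s},\qquad \breve m\in\arg\min_{m\in\mathcal M_n}\big[\breve\gamma_n(\breve f_m)+\widehat{\mathrm{pen}}(m)\big].\tag{5}$$
If all observations are censored, then $s=0$ and we set $\breve f_{\breve m}=0$.

From now on, $c$ denotes a constant which may change from line to line and depends only on $\kappa,\Phi_0,f_1,w_1,c_G$ and $\mu$. The first lemma measures the cost of estimating $\bar G$. Put
$$\bar g=\frac1n\sum_ia_iK_{X_i},\qquad \varepsilon^2=\frac1n\sum_i(\hat a_i-a_i)^2\,\mathbf 1_{\{X_i\in A\}}.$$

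**Lemma 3.1.** *Under the assumptions of Section 2, if $v<\infty$, then*
$$\text{(a) } \mathbb E\hat v\le v,\qquad \text{(b) } \mathbb E\varepsilon^2\le\frac cn,\qquad \text{(c) } \mathbb E(s-1)^2\le\frac{12v}n,\qquad \text{(d) } \mathbb E\|\hat g-\bar g\|^2\le\frac cn.$$

The second lemma concerns the centered i.i.d. vectors $\xi_{i,m}=a_i\Pi_mK_{X_i}-f_m$.

**Lemma 3.2.** *Under the assumptions of Section 2, the statistic $U_m=n^{-2}\sum_{i\ne j}\langle\xi_{i,m},\xi_{j,m}\rangle$ satisfies $\mathbb EU_m^4\le c\,D_m^2/n^4$.*

### 3.2. Risk bound for the adaptive estimator

**Theorem 3.1.** *Assume $(\mathcal H_1)$, $(\mathcal H_2)$, (3) and (4), and let $\kappa>1$. Then the estimator (5) satisfies*
$$\mathbb E\|\breve f_{\breve m}-f\|^2\le C\inf_{m\in\mathcal M_n}\big(\|f_m-f\|^2+\mathrm{pen}(m)\big),\tag{6}$$
*where $C$ depends only on $\kappa,\Phi_0,f_1,w_1,w_2,c_G,\mu$ and a positive lower bound for $q$. If $w\le w_2$ and $\bar G\ge c_G$ on all of $\{f>0\}$, then $q\ge c_G$, so the last dependence disappears.*

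**Remark 3.1.** This contains Theorem 4.1 of BCG. In proving their Lemma 4.2, they apply the bounds on $w$ and $\bar G$ to every uncensored observation, whether or not it lies in $A$. That is the situation of the last sentence of Theorem 3.1, where $C$ depends only on the quantities they list. Their additional term $C'/n$ is absorbed by $\mathrm{pen}(m)$, because $v\ge1$. Their restrictions on $\dim\mathcal S_n$, of order $n^{2/3}$ for [DP] and [W] and $\sqrt n$ for [T], are not needed.

**Remark 3.2.** When the bounds (3) hold on $A$ only, neither (4) nor the dependence on $q$ can be dropped. Take $w=1$, dyadic histograms, $f=\mathbf 1_{[0,b]}+(1-b)\mathbf 1_{[2,3]}$, and the censoring density $(1-\eta)\mathbf 1_{[1,2]}+\eta\mathbf 1_{[3,4]}$. Then $\Phi_0$, $\mu$ and the constants in (3) can all be taken equal to $1$.

- If $b=1/2$ and $\eta=0$, then (4) fails. We have $\int_A\breve f_{\breve m}\in\{0,1\}$ and $\int_Af=1/2$. The loss is thus at least $1/4$, while the infimum in (6) is $O(1/n)$.
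- If $n=4^k$, $\dim\mathcal S_n=1/b=\sqrt n$ and $\eta=1/n$, then (4) holds. The infimum in (6) stays bounded, since $v\le n$. With probability tending to $1/e$, there are $B>\kappa$ uncensored observations and all lie in $[0,b]$. The criterion is then $-D_m(1-\kappa/B)$, so that $\|\breve f_{\breve m}\|^2=\sqrt n$. The risk is therefore unbounded.

## 4. Proofs

### 4.1. Proof of Lemma 3.1

Write $\mathbb E_X$ for expectation given $X_1,\dots,X_n$. Put
$$\Lambda=-\log\bar G,\qquad N_j(u)=\mathbf 1_{\{Y_j\le u,\ \delta_j=0\}},\qquad M_j(u)=N_j(u)-\Lambda(u\wedge Y_j).$$
Almost surely there are no ties, and by (4) the function $\Lambda$ is finite and continuous on $[0,\max_iX_i]$. Given the lifetimes, the $M_j$ are orthogonal martingales in the filtration generated by the $N_j$. For bounded predictable processes $H_j$ with values in a Euclidean space,
$$\mathbb E_X\!\int H_j\,dN_j=\mathbb E_X\!\int_0^{Y_j}\!H_j\,d\Lambda,\qquad \mathbb E_X\Big\|\sum_j\int H_j\,dM_j\Big\|^2=\mathbb E_X\!\int\sum_{j\in\mathcal R_u}\|H_j(u)\|^2\,d\Lambda(u).\tag{7}$$
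See Fleming and Harrington (1991, Chapters 1 and 2); the vector case follows by summing over coordinates. A subscript $-$ denotes a left limit, and integrands involving $1/R$ are zero when $R=0$.

**Proof of (a).** Fix $j$, and let $Z_u=W_u^2\mathbf 1_{\{C_j>u\}}$ for $u\le X_j$. This process drops to zero if $j$ is censored. It is multiplied by $(1+1/R)^2$ if one of the $R-1$ other individuals at risk is censored. Since
$$(R-1)\big[(1+1/R)^2-1\big]-1\le1,$$
the first formula in (7) gives $\mathbb E_XZ_u\le1+\int_0^u\mathbb E_XZ\,d\Lambda$. By Gronwall's inequality,
$$\mathbb E_X\big[W_u^2\mathbf 1_{\{C_j>u\}}\big]\le e^{\Lambda(u)},\qquad u\le X_j.\tag{8}$$
Taking $u=X_j$ gives $\mathbb E_X\hat a_j^2\le\mathbb E_Xa_j^2$, hence (a).

**Proof of (b).** Let $L$ be the process $W\bar G$ stopped at $\max_iY_i$. Since $dW=(W_-/R)\sum_jdN_j$, we have $L_0=1$ and $dL=(L_-/R)\sum_jdM_j$. For $u\le1$, (7) gives
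$$\mathbb EL_u^2=1+\mathbb E\int_0^u\frac{L^2}R\,d\Lambda,\qquad \mathbb E(L_{u\wedge Y_i}-1)^2=\mathbb E\int_0^{u\wedge Y_i}\frac{L^2}R\,d\Lambda .$$
The first equality and Gronwall's inequality yield $\mathbb EL_u^2\le e^{\Lambda(u)}$. Summing the second over $i$ cancels the factor $1/R$. As $W_1\le L_1/c_G$, we obtain
$$\mathbb EW_1^2\le c_G^{-3},\qquad \mathbb E\sum_i(L_{u\wedge Y_i}-1)^2\le\int_0^ue^\Lambda d\Lambda\le c_G^{-1}\quad(u\le1).\tag{9}$$
If $X_i\in A$, then $|\hat a_i-a_i|=a_i|L_{1\wedge Y_i}-1|$ and $a_i\le\mu/(w_1c_G)$. This proves (b).

**An identity.** Let $\psi_i=\psi(X_i)$ be scalars or vectors, and let $\bar\psi_u$ be their average over $\mathcal R_u$ (zero if $\mathcal R_u$ is empty). The process $\sum_i(1-N_i(u))W_{u\wedge Y_i}\psi_i$ changes only at censoring times. When $j$ is censored, it loses $W_-\psi_j$ and gains $W_-\psi_i/R$ for every other $i$ at risk. Its jump is therefore $W_-(\bar\psi-\psi_j)-W_-\psi_j/R$. Adding up the jumps,
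$$\sum_i\delta_iW_{Y_i}\psi_i=\sum_i\psi_i+\sum_j\int W_-(\bar\psi-\psi_j)\,dM_j-\rho,\qquad \rho=\sum_j\psi_j\int\frac{W_-}R\,dN_j.\tag{10}$$
In the middle term, $dN_j$ could be replaced by $dM_j$ because $\sum_{j\in\mathcal R_u}(\bar\psi_u-\psi_j)=0$.

**Proof of (c).** Take $\psi_i=\mu/w(X_i)$. The left side of (10) is then $ns$. Moreover $\mathbb E\psi_1=1$ and $\mathbb E\psi_1^2\le\mathbb E[\psi_1^2e^{\Lambda(X_1)}]=v$. By (8),
$$J:=\mathbb E\sum_j\psi_j^2\int_0^{Y_j}W^2d\Lambda\le\mathbb E\sum_j\psi_j^2\int_0^{X_j}e^\Lambda d\Lambda\le nv.$$
The first term on the right of (10) has mean $n$ and variance at most $nv$. The second has second moment at most $J$, by (7) and the inequality $\sum_{j\in\mathcal R_u}(\bar\psi_u-\psi_j)^2\le\sum_{j\in\mathcal R_u}\psi_j^2$.

For the third, the values of $R$ at the censoring times are distinct positive integers, and $\sum_{r\ge1}r^{-2}\le2$. The Cauchy-Schwarz inequality gives $\rho^2\le2\sum_j\psi_j^2\int W_-^2dN_j$, so $\mathbb E\rho^2\le2J$. Altogether $n^2\mathbb E(s-1)^2\le(2+\sqrt2)^2nv\le12nv$.

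**Proof of (d).** Take $\psi_i=\mu K_{X_i}/w(X_i)$, so that $\|\psi_i\|^2\le cn$ by (2). Direct integration gives
$$\delta_j/\bar G(Y_j)=1-\int e^\Lambda dM_j.\tag{11}$$
Multiply by $\psi_j$, sum over $j$, and subtract from (10). Individuals at risk after time $1$ have $\psi_j=0$, so
$$n(\hat g-\bar g)=\sum_j\int_0^1\big[W_-\bar\psi-e^\Lambda(L_--1)\psi_j\big]\,dM_j-\rho .$$
Here $\|\rho\|\le c\sqrt n\int_0^1dW\le c\sqrt n\,W_1$. Also $R_u(L_u-1)^2\le\sum_i(L_{u\wedge Y_i}-1)^2$ and $\Lambda(1)\le c$. Hence (7) and (9) give
$$n^2\,\mathbb E\|\hat g-\bar g\|^2\le cn+c\int_0^1\mathbb E\big[W_{u-}^2R_u\|\bar\psi_u\|^2\big]\,d\Lambda(u).$$

It remains to bound the integrand by $cn$. Fix $u\le1$ with $\bar F_w(u)>0$; otherwise $\mathcal R_u$ is almost surely empty. Instead of the lifetimes, condition now on the set $\mathcal R_u$ and on the data $(Y_i,\delta_i)$ for $i\notin\mathcal R_u$. This fixes $W_{u-}$ and $R_u$. The $X_i$ with $i\in\mathcal R_u$ are then i.i.d. with density $f_w\mathbf 1_{[u,\infty)}/\bar F_w(u)$.

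The conditional mean of the corresponding $\psi_i$ is the projection of $f\mathbf 1_{[u,1]}/\bar F_w(u)$ on $\mathcal S_n$. Its squared norm is at most $c/\bar F_w(u)$, because $f^2\le(f_1\mu/w_1)f_w$ on $A$. Splitting the conditional second moment of $\bar\psi_u$ into variance and squared mean, we get
$$\mathbb E\big[W_{u-}^2R_u\|\bar\psi_u\|^2\big]\le cn\,\mathbb EW_1^2+c\,\frac{\mathbb E[W_u^2R_u]}{\bar F_w(u)} .$$
Summing (8) over the $j$ with $X_j\ge u$ gives $\mathbb E[W_u^2R_u]\le n\bar F_w(u)/c_G$. With (9), the right side is at most $cn$. □

### 4.2. Proof of Lemma 3.2

Let $h_{ij}=\langle\xi_{i,m},\xi_{j,m}\rangle$. By (2) and (3), $\|\xi_{i,m}\|^2\le cD_m$. For $t\in S_m$,
$$\mathbb E\langle\xi_{1,m},t\rangle^2\le\mathbb E[a_1^2t^2(X_1)]\le\frac{\mu f_1}{w_1c_G}\|t\|^2 .$$
By independence, $\mathbb Eh_{12}^2\le cD_m$. Since $|h_{12}|\le cD_m$, also $\mathbb Eh_{12}^4\le cD_m^3$.

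Expand $\mathbb E(\sum_{i\ne j}h_{ij})^4$. A term vanishes if some index occurs exactly once, so only terms with at most four distinct indices remain.

- There are $O(n^3)$ terms with at most three distinct indices. By Hölder's inequality, each is at most $\mathbb Eh_{12}^4$.
- There are $O(n^4)$ terms in which four indices occur twice each. Up to relabelling, they are $\mathbb E[h_{12}^2h_{34}^2]$ or $\mathbb E[(h_{12}h_{34})(h_{23}h_{41})]$. By the Cauchy-Schwarz inequality and independence, each is at most $(\mathbb Eh_{12}^2)^2$.

As $D_m\le n$, we conclude that $n^8\,\mathbb EU_m^4\le c(n^3D_m^3+n^4D_m^2)\le cn^4D_m^2$. □

### 4.3. Proof of Theorem 3.1

We may assume $v<\infty$. Set
$$\theta=\kappa^{1/5}>1,\qquad d_m=\Phi_0^2D_m/n\le\Phi_0^2,\qquad p(m)=\kappa\hat vd_m.$$
We use repeatedly that $(x+y)^2\le\theta x^2+cy^2$.

For each integer $k\ge0$, keep the largest model with $\theta^k\le D_m<\theta^{k+1}$, if there is one. The retained models form a set $\mathcal M^*$ with $\sum_{m\in\mathcal M^*}1/D_m\le c$. All the errors are collected in the variable
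$$\Delta=\frac1n+\varepsilon^2+(s-1)^2+\|\hat g-\bar g\|^2+\sum_{m\in\mathcal M^*}\frac{U_m^4}{d_m^3}.$$
Lemmas 3.1 and 3.2 give $\mathbb E\Delta\le cv/n$. The next two steps are deterministic.

**The penalty dominates the stochastic error.** Let $m\in\mathcal M^*$. We have
$$\|\Pi_m\bar g-f_m\|^2=\frac1{n^2}\sum_i\|\xi_{i,m}\|^2+U_m.$$
By (2),
$$\|\xi_{i,m}\|\le\sqrt{nd_m}\,\hat a_i+\Phi_0\sqrt n\,|\hat a_i-a_i|\mathbf 1_{\{X_i\in A\}}+f_1,$$
so the diagonal term is at most $\theta\hat vd_m+c\Delta$. With $\eta=(\theta^2-\theta)/2$, we also have
$$U_m\le\eta d_m+\frac{U_m^4}{(\eta d_m)^3},\qquad 1\le2s^2+2(s-1)^2\le2\hat v+2\Delta .$$
Thus $U_m\le2\eta\hat vd_m+c\Delta$, and $\|\Pi_m\bar g-f_m\|^2\le\theta^2\hat vd_m+c\Delta$.

Every model is contained in a retained model whose dimension is at most $\theta$ times larger, and $\|\Pi_m(\bar g-f)\|$ increases with $S_m$. The last bound therefore holds for all $m\in\mathcal M_n$, with $\theta^3$ in place of $\theta^2$. Replacing $\bar g$ by $\hat g$ costs one more factor $\theta$. Since $\theta^5=\kappa$,
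$$\theta\,\|\Pi_m(\hat g-f)\|^2\le p(m)+c\Delta\qquad\text{for all }m\in\mathcal M_n.\tag{12}$$

**Comparison of the contrasts.** Suppose $s>0$, and let $\tilde g=\Pi_{\breve m}\hat g=s\breve f_{\breve m}$. The criterion in (5) equals $s^{-2}[-\|\Pi_m\hat g\|^2+p(m)]$. Consequently, for every $m$,
$$\|\tilde g\|^2-2\langle\tilde g,\hat g\rangle+p(\breve m)\le\|f_m\|^2-2\langle f_m,\hat g\rangle+p(m),$$
that is,
$$\|\tilde g-f\|^2\le\|f_m-f\|^2+2\langle\tilde g-f_m,\hat g-f\rangle+p(m)-p(\breve m).$$
The function $\tilde g-f_m$ lies in the larger of $S_m$ and $S_{\breve m}$. Applying (12) to that model gives
$$2\langle\tilde g-f_m,\hat g-f\rangle\le\theta^{-1}\|\tilde g-f_m\|^2+p(m)+p(\breve m)+c\Delta .$$
Since $\|\tilde g-f_m\|^2\le\sqrt\theta\,\|\tilde g-f\|^2+c\|f_m-f\|^2$ and $\theta^{-1/2}<1$, we obtain
$$\|\tilde g-f\|^2\le c\big(\|f_m-f\|^2+p(m)+\Delta\big).\tag{13}$$

**Normalization.** Let $B$ be the number of $i$ with $\delta_i=1$ and $w(Y_i)\le w_2$. It is binomial with parameters $(n,q)$. On $\{B\ge nq/2\}$ we have $s\ge s_0:=\mu q/(2w_2)$, because $W\ge1$. On this event,
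$$\|\breve f_{\breve m}-f\|\le s_0^{-1}\big(\|\tilde g-f\|+f_1|s-1|\big).$$
By Markov's inequality, the complementary event has probability at most $e^{nq/2}\,\mathbb Ee^{-B}\le e^{-nq/8}$. There we use $\|\breve f_{\breve m}\|^2\le\Phi_0^2n$, which holds because $\breve f_{\breve m}$ is either zero or a convex combination of the $\Pi_{\breve m}K_{X_i}$.

Finally, $\mathbb Ep(m)\le\mathrm{pen}(m)$ by Lemma 3.1(a). Taking expectations and using (13), we get for every $m$
$$\mathbb E\|\breve f_{\breve m}-f\|^2\le\frac c{s_0^2}\Big(\|f_m-f\|^2+\mathrm{pen}(m)+\frac vn\Big)+c\,n\,e^{-nq/8}.$$
As $ne^{-nq/8}\le c/(q^2n)$ and $1/n\le v/n\le c\,\mathrm{pen}(m)$, this proves (6). If $w\le w_2$ and $\bar G\ge c_G$ on $\{f>0\}$, then $q=\mathbb E\bar G(X_1)\ge c_G$, which is the last assertion. □

## References

Bang, H. and Tsiatis, A.A. (2000). Estimating medical costs with censored data. *Biometrika* **87**, 329-343.

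Baraud, Y. (2000). Model selection for regression on a fixed design. *Probab. Theory Related Fields* **117**, 467-493.

Baraud, Y. (2002). Model selection for regression on a random design. *ESAIM Probab. Statist.* **6**, 127-146.

Barron, A.R., Birgé, L. and Massart, P. (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields* **113**, 301-413.

Bitouzé, D., Laurent, B. and Massart, P. (1999). A Dvoretzky-Kiefer-Wolfowitz type inequality for the Kaplan-Meier estimator. *Ann. Inst. H. Poincaré Probab. Statist.* **35**, 735-763.

Brunel, E. and Comte, F. (2005). Penalized contrast estimation of density and hazard rate with censored data. *Sankhyā* **67**, 441-475.

Brunel, E., Comte, F. and Guilloux, A. (2009). Nonparametric density estimation in presence of bias and censoring. *Test* **18**, 166-194.

Efromovich, S. (2004). Density estimation for biased data. *Ann. Statist.* **32**, 1137-1161.

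Efron, B. (1967). The two sample problem with censored data. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* **4**, 831-853.

Fleming, T.R. and Harrington, D.P. (1991). *Counting Processes and Survival Analysis.* Wiley, New York.

Gill, R.D. (1980). *Censoring and Stochastic Integrals.* Mathematical Centre Tracts 124, Amsterdam.

Goldberg, Y. (2019). Hoeffding-type and Bernstein-type inequalities for right censored data. arXiv:1903.01991.

Lerasle, M. (2012). Optimal model selection in density estimation. *Ann. Inst. H. Poincaré Probab. Statist.* **48**, 884-908.

Lerasle, M., Magalhães, N. and Reynaud-Bouret, P. (2016). Optimal kernel selection for density estimation. In *High Dimensional Probability VII*, Birkhäuser. arXiv:1511.02112.

Lo, S.H., Mack, Y.P. and Wang, J.L. (1989). Density and hazard rate estimation for censored data via strong representation of the Kaplan-Meier estimator. *Probab. Theory Related Fields* **80**, 461-473.

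Mao, L. (2026). Aalen-Johansen as an augmented IPCW estimator. arXiv:2611.32026.

Robins, J.M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues*, 297-331. Birkhäuser, Boston.

Talagrand, M. (1996). New concentration inequalities in product spaces. *Invent. Math.* **126**, 505-563.
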